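# Loss Bounds for Influence-Based Abstraction without a Global Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction lets an agent plan in a small local model, with a learned predictor standing in for the rest of the system. The predictor, however, is trained on simulations of the entire system. This paper asks whether local simulators can instead produce the training data for each other. The answer is determined by the interaction graph. On a tree, with $N$ episodes per local simulator and adequate exploration, the minimax value loss per step is of order $\sqrt{\Lambda_0/N}+\Lambda/N$. Here $\Lambda_0$ is the log-size of the class of candidate influences on the agent, and $\Lambda$ is the total log-size over all edges. The first term is the rate with a global simulator, so doing without one has only a second-order cost. No mixing, weak coupling or model of the other agents' dynamics is needed. On every graph with a cycle, the number of local episodes needed can be exponential in the horizon, even when all influences are known up to one bit and a single global episode suffices.

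## 1 Introduction

Large multiagent systems are expensive to simulate and harder still to plan in. Influence-based abstraction (IBA) [14] replaces everything outside an agent's region by an *influence point*: the distribution of the variables that enter the region, given the relevant local history. With the exact influence, this loses no value.

Congeduti, Mey and Oliehoek [6] study what happens when the influence is learned. Their procedure samples trajectories of the global model, fits a predictor by cross entropy, and plans in the resulting local model. They bound the value loss by the worst-case distance between the learned and the exact influence. Both the procedure and the guarantee thus refer to the global model.

Yet a region equipped with approximate influences is itself a simulator, and its outputs are the variables that its neighbors need to predict. Can the regions therefore learn their influences from each other, without the whole system ever being run? The difficulty is circularity. Each predictor is trained on data generated with other predictors, so errors can travel through the network, return by feedback, and hide one another.

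We determine when this circularity is harmless and what it costs. Our contributions are:

1. A loss bound on trees for arbitrary predictors, in terms of their cross entropy in the local simulators alone (Theorem 1, Corollary 1).
2. The minimax value loss for learning from local simulators, up to a universal constant, on every tree (Theorems 2 and 3). This is the main result.
3. An exponential lower bound on every other connected graph (Theorem 4).
4. An explicit decentralized learner with a weaker, polynomial guarantee (Theorem 5).

## 2 Related work

Learned influences have been used for online planning [8] and deep reinforcement learning [17], and studied empirically in [7]. All these works train on global trajectories. The closest to ours is [18], which runs one local simulator per agent but periodically retrains the predictors on the global simulator. Influence search [20] matches incoming and outgoing influences exactly, in known models. We know of no earlier guarantee for influences learned from local simulation alone.

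On trees, exact influences obey the dynamic cavity recursion [11], a form of belief propagation. Error analyses of belief propagation assume known potentials [9, 13], and assume-guarantee verification as in [12] assumes known components. Component-wise uncertainty analysis has been developed for feed-forward [1] and weakly coupled [19] systems. We allow unknown components and arbitrary feedback.

Several tools are borrowed. We bound a Bayesian loss by information gain [16] and pass to the worst case by duality [3]. A hypothesis constrains a region only to a convex set of behaviors, as in [2]. Lemma 3 is a second-order relative of Jayram's multi-party cut-and-paste inequality [10], and its role resembles that of the remainder in doubly robust estimation [5]. Mixing exploration with the current policy follows [15].

## 3 Background

### 3.1 Networked Decision Making

The system consists of regions $0,1,\dots,n$, the vertices of a connected graph. At each step $t=1,\dots,h$, all regions simultaneously send a symbol from a finite alphabet to each neighbor. These symbols are the *influence sources*. What a region sends depends on the symbols it received earlier and on private randomness, which is independent across regions. Regions $1,\dots,n$ may contain hidden state and other agents with fixed policies.

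**Definition 1 (Kernel).** The *kernel* of a process that sends $y^{1:h}$ and receives $z^{1:h}$ is
$$K(y,z)=\prod_{t=1}^h \mathbb P(y^t\mid y^{<t},z^{<t}),$$
the probability that it sends $y$ when it is fed $z$.

We use two standard facts. First, the kernels with given alphabets form a polytope, in which a convex combination means choosing a process at random at the start. Second, when processes are connected, the product of their kernels, summed over the histories of the internal edges, is the kernel of the compound process. If no edge is left open, the product is the joint law of the histories.

The *d-set* $D_v$ of region $v$ is the history of the symbols on its edges, and $K_v(D_v)$ is its kernel. Unlike [6], we always record past influence sources in the d-set. Policies need not observe them.

Region 0 is the known, finite local model of the protagonist agent, with rewards bounded by $|R|$ in absolute value. A policy $\pi$ is a mixture of deterministic history-dependent policies. It induces a kernel $K_0^\pi$, linear in $\pi$, and has value $V^\pi$. The optimal value is $V^*$.

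### 3.2 Influence Points

**Definition 2 (Influence point).** The *exact influence* on a region is the kernel of all the other regions together. An *approximate influence point* (AIP) is any kernel used in its place.

Let $I$ be the exact influence on the protagonist and $\hat I$ an AIP. We write $\hat\pi$ for an optimal policy in the local model driven by $\hat I$. The prediction error under $\pi$ is the total variation distance
$$e(\pi)=\mathrm{TV}(K_0^\pi I,\;K_0^\pi\hat I).$$

Except in Section 5.4, the graph is a tree rooted at 0. For $v\ge1$, let $d_v$ be the history of the edge between $v$ and its parent, and let $I_v(d_v)$ be the kernel of the subtree rooted at $v$. With $\mathrm{ch}(v)$ the children of $v$,
$$I_v(d_v)=\sum_{(d_c)_{c\in \mathrm{ch}(v)}}K_v(D_v)\prod_{c\in \mathrm{ch}(v)}I_c(d_c),\qquad I=\prod_{c\in \mathrm{ch}(0)}I_c. \tag{1}$$
Each edge carries two AIPs. The upward AIP $\hat I_v$ replaces the subtree of $v$ in the parent's simulator. The downward AIP $\hat J_v$ replaces the rest of the tree in the simulator of $v$. We set $\hat I=\prod_{c\in \mathrm{ch}(0)}\hat I_c$.

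### 3.3 Influence along a Road

Consider intersections along one road, with the protagonist at one end. The symbols record the cars that cross between intersections. The influence $I_v$ describes the traffic that comes from intersection $v$, given the traffic exchanged with it so far. It depends on every intersection further along, and cars sent down the road may return. A street grid has cycles, but becomes a path if each column is treated as one region.

## 4 Planning with Locally Learned Influence

**Definition 3 (Local learner).** In a *local episode*, the learner selects a region $v\ge1$ and a kernel $E$ for all its incoming symbols, and observes $D_v\sim K_vE$. A *local learner with budget $N$* runs at most $N$ such episodes per region, chosen adaptively, and returns a policy.

Episodes use fresh randomness and cannot be wired to each other. A global episode runs every region once, so budget $N$ allows as much simulation of each region as $N$ global episodes.

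The learner is given an exploratory policy $\pi^{\rm Exp}$, as in [6], and finite classes $\mathcal F_v$ of kernels with $|\mathcal F_v|\ge2$. Put
$$\Lambda=\sum_{v=1}^n\ln|\mathcal F_v|,\qquad \Lambda_0=\sum_{c\in \mathrm{ch}(0)}\ln|\mathcal F_c|.$$

**Definition 4 (Admissible system).** A system has *coverage* $C\ge1$ if $K_0^{\pi^*}I\le C\,K_0^{\pi^{\rm Exp}}I$ for some optimal $\pi^*$. It is *admissible* if, in addition, $I_v\in\mathcal F_v$ for every $v\ge1$.

Nothing else is assumed about the $K_v$, which may be far too complex to learn. We have $C=1$ whenever the protagonist's outgoing symbols do not depend on its policy, as for the planetary rover of [6]. Throughout, the system has coverage $C$, and $\bar\pi=\frac12\pi^{\rm Exp}+\frac12\hat\pi$.

The obvious method is to minimize cross entropy region by region, from the leaves to the root. It has no uniform guarantee.

**Observation 1.** Let $N\ge4$. Region 2 sends one symbol with law $P=(1-\frac2N,\frac2N,0)$, and region 1 forwards it to region 0. Let
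$$\mathcal F_2=\{P,\ (1-\tfrac1N,0,\tfrac1N)\},\qquad \mathcal F_1=\{P,\ (\tfrac12,0,\tfrac12)\}.$$
With probability $(1-2/N)^N\ge1/16$, all $N$ episodes of region 2 show the first symbol, and the second candidate is fitted. With conditional probability at least $1-1/\mathrm e$, region 1 then produces the third symbol in one of its $N$ episodes, which rules out $P$. So for every $N\ge4$, the final error is at least $1/2$ with probability at least $1/26$.

Algorithm 1 instead averages over candidate systems, and drives each true region with the influences of the averaged system.

> **Algorithm 1: Local learning from a prior**
>
> **Input:** a finitely supported prior on admissible systems $(K_1,\dots,K_n)$.
>
> Let $T=\lceil nN/2\rceil$ and draw $k^*$ uniformly from $\{1,\dots,T\}$. For $k=1,2,\dots$:
> 1. Let $\bar K_v$ be the posterior mean of $K_v$, for each $v\ge1$.
> 2. Compute the $\hat I_v$ from (1) with the kernels $\bar K_v$, and then $\hat\pi$. If $k=k^*$, return $\hat\pi$.
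> 3. Let the $\hat J_v$ be the exact downward influences in the system $(K_0^{\bar\pi},\bar K_1,\dots,\bar K_n)$.
> 4. Draw $v$ uniformly from $\{1,\dots,n\}$. Run a local episode of $v$ with $E_v=\hat J_v\prod_{c\in \mathrm{ch}(v)}\hat I_c$, and update the posterior.
>
> Return an arbitrary policy if the budget would be exceeded or an observation has probability zero.

## 5 Theoretical Loss Bounds

Upper bounds are proved in Appendix A and lower bounds in Appendix B. All the upper bounds pass through a routine simulation lemma.

**Lemma 1.** For every AIP, $\;V^*-V^{\hat\pi}\le4Ch|R|\,e(\bar\pi)$.

### 5.1 Local Residual Bound

Fix arbitrary AIPs and a policy $\pi$. The history $d_v$ appears in two local simulators. In that of $v$ it has law $I'_v\hat J_v$, where $I'_v$ is the kernel of $v$ connected to its other incoming AIPs. In that of the parent it has law $\hat I_vJ'_v$, with $J'_v$ defined likewise.

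For kernels $A,A'$ in one direction of an edge and $J$ in the other, write
$$\|A-A'\|_J=\mathrm{TV}(AJ,A'J)=\sum_dJ(d)\,(A(d)-A'(d))_+ .$$
The first step splits the global error into one term per edge.

**Lemma 2.** $\;e(\pi)\le\sum_{v\ge1}g_v$, where $g_v=\|\hat I_v-I_v\|_{J'_v}-\|I'_v-I_v\|_{\hat J_v}$.

The second step eliminates the exact influences.

**Theorem 1.** On a tree,
$$e(\pi)\le\rho:=\sum_{v\ge1}\Big(\|\hat I_v-I'_v\|_{\hat J_v}+\|\hat J_v-J'_v\|_{\hat I_v}\Big).$$

For neighbors $u,w$, let $\varepsilon_{u\to w}$ be the mean cross entropy per step with which the AIP from $u$ to $w$ predicts the symbols sent in the local simulator of $u$, minus the least value that any predictor attains on those data.

**Corollary 1.** If the protagonist's simulator uses $\bar\pi$, then
$$V^*-V^{\hat\pi}\le4Ch|R|\sum_{u\to w}\sqrt{h\,\varepsilon_{u\to w}/2}.$$

Predictors that fit each other's simulators well are therefore accurate for the real system, however they were trained. Feedback does not amplify their errors.

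### 5.2 Sample-Based Loss Bound

A local episode shows what happens when one region of the averaged system is replaced by the true one. We need to know what happens when all of them are replaced. The next lemma shows that the single effects add up, with a second-order remainder whose constant does not depend on $n$ or $h$.

**Lemma 3.** Let $L_1,\dots,L_n\ge0$ be random variables on a finite probability space, with $\mathbb E\prod_{v\in A}L_v=1$ for every $A\subseteq\{1,\dots,n\}$. Put
$$\kappa=\sum_v\mathbb E[L_v\ln L_v],\qquad S=\sum_v(L_v-1),\qquad \Delta=\prod_vL_v-1-S.$$
Then $\mathbb ES_+\le\sqrt{\kappa/2}+\kappa/2$ and $\mathbb E\Delta_+\le15\kappa$.

We charge the linear term to information gained about the protagonist's own influence. Only the remainder is charged to information about the other edges.

**Theorem 2.** On every tree and for every $N\ge1$, there is a local learner with budget $N$ such that, for every admissible system,
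$$\mathbb E\big[V^*-V^{\hat\pi}\big]\le4Ch|R|\left(\sqrt{\frac{\Lambda_0}{N}}+\frac{33\,\Lambda}{N}\right).$$

Apart from the class sizes and $C$, the horizon enters only through the range of the return. Infinite classes, such as recurrent networks with bounded weights, can be handled through finite covers. Write $\|A-A'\|=\max_J\|A-A'\|_J$.

**Corollary 2.** If each $I_v$ is only within $\|\cdot\|$-distance $\eta$ of $\mathcal F_v$, then Theorem 2 holds with $2n\eta$ added inside the parentheses.

### 5.3 Matching Lower Bound

Both terms are needed on every tree, however the complexity is distributed over its edges.

**Theorem 3.** There is a universal $c>0$ with the following property. Fix a tree, $N\ge1$, an even $h\ge2(n+2)$, and integers $m_v\ge1+2\log_2(4n)$. Define $\Lambda$ and $\Lambda_0$ from the sizes $2^{m_v}$. There are alphabets, a local model with $|R|\le1$ and $C=1$, and classes with $|\mathcal F_v|\le2^{m_v}$, such that every local learner with budget $N$ has expected loss at least
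$$c\,h\min\left\{1,\ \sqrt{\frac{\Lambda_0}{N}}+\frac{\Lambda}{N}\right\}$$
on some admissible system.

With $N$ global episodes, the minimax loss is of order $h\min\{1,\sqrt{\Lambda_0/N}\}$. The upper bound is Theorem 2 with all external regions merged into one, and the first construction in the proof of Theorem 3 gives the lower bound. For $C=1$, a small loss $\epsilon h|R|$ therefore takes the following number of episodes.

| Access | Episodes per region |
|---|---|
| Global simulator | $\Theta(\Lambda_0/\epsilon^2)$ |
| Local simulators on a tree | $\Theta(\Lambda_0/\epsilon^2+\Lambda/\epsilon)$ |

The two agree up to a constant once $\epsilon\le\Lambda_0/\Lambda$.

### 5.4 Graphs with Cycles

**Theorem 4.** Fix a connected graph with a cycle, any position of the protagonist, and $m\ge2$. There is a family of systems with binary symbols, $h=2(m+n+2)$, $|R|=1$ and $C=1$ such that:

1. the exact influence on every region is a known function of one unknown bit;
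2. one global episode identifies an optimal policy;
3. every local learner with budget $N\le2^{m/2-1}$ has expected loss at least $3h/16$ on some system in the family.

On a tree, property 1 would give classes of size two, and budget $O(n)$ would achieve any fixed loss per step, at every horizon. Trees are thus exactly the connected graphs on which small influence classes guarantee that few local episodes suffice.

## 6 Multiagent Implications

The residual $\rho$ has one term per directed edge, so it does not depend on the choice of root. Applying Theorem 1 at every root gives the following.

**Observation 2.** Fix a joint policy on a tree, with local rewards bounded by $|R|$. The value of every agent in its own local simulator is within $2h|R|\rho$ of its true value.

Influence search may therefore relax exact agreement between incoming and outgoing influences to agreement on average, at a known cost in evaluation error.

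Algorithm 1 needs a central posterior. We now give a learner in which each edge sees only its own histories and all regions run in parallel. The edge above $v$ keeps a distribution $w$ on $\mathcal F_v$, initially uniform, and considers
$$\Gamma(A,J)=\sum_Fw(F)\,\|A-F\|_J .$$
This function is continuous, convex in $A$ and linear in $J$. It has a saddle point $(\hat I_v,\hat J_v)$, minimizing over $A$ and maximizing over $J$. The upward AIP is thus a median of the candidates, and the downward AIP is the environment that best exposes their disagreement with it.

By the subgradient condition for the minimum, there are functions $s_F(d)\in[0,1]$, equal to 1 where $\hat I_v>F$ and to 0 where $\hat I_v<F$, such that
$$\sum_Fw(F)\sum_d\hat J_v\,s_F\,(A-\hat I_v)\ge0\quad\text{for every kernel }A. \tag{2}$$

> **Algorithm 2: Decentralized local learning**
>
> In each of $N$ rounds:
> 1. Every edge computes its saddle point, and the protagonist computes $\hat\pi$.
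> 2. Every region runs one episode with its incoming AIPs. The protagonist uses $\bar\pi$.
> 3. The edge above $v$ observes its history $d$ in the episode of $v$, and $d'$ in that of the parent. It sets
> $$\gamma(F)=\Big(1-\frac{F(d')}{\hat I_v(d')}\Big)_+-s_F(d)+\mathbb E_{F\hat J_v}[s_F],$$
> multiplies $w(F)$ by $\exp\big(\tfrac13\sqrt{8\ln|\mathcal F_v|/N}\;\gamma(F)\big)$, and normalizes.
>
> Return the policy $\hat\pi$ of a uniformly random round.

**Theorem 5.** On every admissible system, Algorithm 2 satisfies
$$\mathbb E\big[V^*-V^{\hat\pi}\big]\le9Ch|R|\sum_{v\ge1}\sqrt{\frac{\ln|\mathcal F_v|}{N}}.$$

## 7 Conclusions and Discussion

On trees, influence-based abstraction does not need a global simulator. Local consistency guarantees global accuracy, and the statistical price of learning locally is an additive term of order $\Lambda/N$. A single cycle can make the price exponential, so in general regions must first be merged into a tree.

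These results count episodes, not computation, and we report no experiments. The learner of Theorem 2 is a randomization over priors for Algorithm 1, whose existence follows by duality. Algorithm 2 is explicit, but its saddle point problems range over all edge histories. The lower bound takes $C=1$ and classes of at least polynomial size in $n$, and we do not claim that the dependence on $C$ is optimal. Whether a decentralized learner can attain the optimal rate remains open.

## Appendix A. Proofs of the Upper Bounds

### Proof of Lemma 1

Given $D_0$, the law of the protagonist's return depends on $\pi$ but not on the influence. So the true and approximate values of $\pi$ differ by at most $2h|R|e(\pi)$. Since $\hat\pi$ is optimal for $\hat I$,
$$V^*-V^{\hat\pi}\le2h|R|\,\big(e(\pi^*)+e(\hat\pi)\big).$$
The error $e(\pi)=\sum K_0^\pi(I-\hat I)_+$ is linear in $\pi$, and only histories with $I>0$ contribute to it. Coverage gives $e(\pi^*)\le Ce(\pi^{\rm Exp})$, and so $e(\pi^*)+e(\hat\pi)\le2Ce(\bar\pi)$. ∎

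### Proof of Lemma 2

Let $a_v=\|\hat I_v-I_v\|_{J'_v}$. Replacing $I_c$ by $\min(I_c,\hat I_c)$ and telescoping gives, pointwise,
$$\Big(\prod_c\hat I_c-\prod_cI_c\Big)_+\le\sum_c(\hat I_c-I_c)_+\prod_{c'\ne c}\hat I_{c'},$$
where $c,c'$ range over $\mathrm{ch}(v)$. Multiply by $K_v\hat J_v$ and sum over $D_v$. By the definition of $J'_c$, the term $c$ on the right becomes $a_c$. By (1), the left side becomes at least $\|I'_v-I_v\|_{\hat J_v}$. Hence
$$a_v\le g_v+\sum_{c\in \mathrm{ch}(v)}a_c.$$
At the root, multiplying by $K_0^\pi$ instead gives $e(\pi)\le\sum_{c\in \mathrm{ch}(0)}a_c$. Substituting recursively proves the claim. ∎

### Proof of Theorem 1 and Corollary 1

Let $\ell=(1-I_v/\hat I_v)_+\in[0,1]$, with $\ell=0$ where $\hat I_v=0$. For every $J$ we have $\|\hat I_v-I_v\|_J=\mathbb E_{\hat I_vJ}[\ell]$. Therefore
$$\|\hat I_v-I_v\|_{J'_v}\le\|\hat I_v-I_v\|_{\hat J_v}+\|\hat J_v-J'_v\|_{\hat I_v}.$$
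The triangle inequality then gives $g_v\le\|\hat I_v-I'_v\|_{\hat J_v}+\|\hat J_v-J'_v\|_{\hat I_v}$, and Lemma 2 proves the theorem.

If $w$ is the parent of $v$, the chain rule gives $D_{KL}(I'_v\hat J_v\,\|\,\hat I_v\hat J_v)=h\varepsilon_{v\to w}$, and likewise in the other direction. Pinsker's inequality and Lemma 1 prove the corollary. ∎

### Proof of Lemma 3

Define the nonnegative functions
$$\phi(x)=x\ln x-x+1,\qquad\psi(x)=\frac{x-1}2-\ln\frac{1+x}2,\qquad\chi(x)=x-1-\ln x.$$
All three vanish at 1, together with their first derivatives. Their second derivatives are $1/x$, $1/(1+x)^2$ and $1/x^2$. Hence $\psi\le\phi/4$ on $[0,\infty)$ and $\chi\le2\phi$ on $[1/2,\infty)$.

Put $\Phi=\sum_v\phi(L_v)$ and $\Psi=\sum_v\psi(L_v)$, so that $\mathbb E\Phi=\kappa$ and $\mathbb E\Psi\le\kappa/4$. Let $Z=\prod_v\frac{1+L_v}2>0$. Expanding the product shows that $\mathbb EZ=1$. Moreover,
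$$S=2\ln Z+2\Psi. \tag{3}$$
Since $\mathbb ES=0$, we get $\mathbb E[-\ln Z]=\mathbb E\Psi\le\kappa/4$. Pinsker's inequality for the density $Z$ gives $\mathbb E(Z-1)_+\le\sqrt{\kappa/8}$. By (3), $S_+\le2(Z-1)_++2\Psi$, which proves the first bound.

For the second, note that $\mathbb E\Delta=0$, so it suffices to bound $\mathbb E(-\Delta)_+$. We claim that, pointwise,
$$-\Delta\le14\Phi+2\chi(Z)+2\Psi. \tag{4}$$

*Case 1: every $L_v\ge1/2$.* Then $\prod_vL_v\ge1+\sum_v\ln L_v$, and so $-\Delta\le\sum_v\chi(L_v)\le2\Phi$.

*Case 2: some $L_v<1/2$.* Then $\Phi\ge\phi(1/2)>1/7$. For all $z>0$ we have $\ln z-\chi(z)\le2\ln2-1<1/2$. Using (3),
$$-\Delta\le1+S\le2+2\chi(Z)+2\Psi\le14\Phi+2\chi(Z)+2\Psi.$$

This proves (4). Its right side is nonnegative. Since $\mathbb E\chi(Z)=\mathbb E\Psi\le\kappa/4$, its expectation is at most $15\kappa$. ∎

### Proof of Theorem 2

First fix a finitely supported prior and draw the system from it. Let $\theta=(I_v)_{v\ge1}$ and $\theta_0=(I_c)_{c\in \mathrm{ch}(0)}$. These random variables have entropies at most $\Lambda$ and $\Lambda_0$. For the analysis, run Algorithm 1 for all $T$ iterations and ignore the budget.

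**Step 1: averaging preserves the influences.** Condition on the observations before iteration $k$. This fixes $\bar K_v$, the AIPs and $\bar\pi$. Define the posterior means
$$K_v^\theta=\mathbb E[K_v\mid\theta],\qquad K_v^{\theta_0}=\mathbb E[K_v\mid\theta_0].$$
Given $\theta$, equation (1) at $v$ is a linear constraint on $K_v$ alone, so $K_v^\theta$ satisfies it too. By induction from the leaves, the system $(K_v^\theta)_v$ has upward influences $\theta$. Consequently the laws
$$P^\theta=K_0^{\bar\pi}\prod_{v\ge1}K_v^\theta,\qquad \bar P=K_0^{\bar\pi}\prod_{v\ge1}\bar K_v$$
have $D_0$-marginals $K_0^{\bar\pi}I$ and $K_0^{\bar\pi}\hat I$. The first marginal depends only on $\theta_0$, so
$$e(\bar\pi)\le\mathrm{TV}\big(\mathbb E[P^\theta\mid\theta_0],\ \bar P\big). \tag{5}$$

**Step 2: expansion.** Let $\xi$ stand for $\theta$ or $\theta_0$, and fix a value of positive posterior probability. Then $K_v^\xi$ vanishes wherever $\bar K_v$ does. Put $L_v^\xi=K_v^\xi/\bar K_v$. Replacing any subset of the $\bar K_v$ by the $K_v^\xi$ yields a probability law. So Lemma 3 applies under $\bar P$, with quantities $\kappa^\xi$, $S^\xi$ and $\Delta^\xi$.

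The tower property gives $\mathbb E[S^\theta\mid\theta_0]=S^{\theta_0}$. Thus the density of $\mathbb E[P^\theta\mid\theta_0]$ with respect to $\bar P$ is
$$1+S^{\theta_0}+\mathbb E[\Delta^\theta\mid\theta_0].$$
By (5), convexity of the positive part, and Lemma 3,
$$e(\bar\pi)\le\sqrt{\kappa^{\theta_0}/2}+\kappa^{\theta_0}/2+15\,\mathbb E[\kappa^\theta\mid\theta_0]. \tag{6}$$

**Step 3: information.** A local episode of $v$ has law $K_v^\xi E_v$ given $\xi$. Its predictive law is $\bar K_vE_v$, which is the $D_v$-marginal of $\bar P$. Therefore
$$\kappa^\xi=\sum_{v\ge1}D_{KL}\big(K_v^\xi E_v\,\|\,\bar K_vE_v\big).$$
The region is drawn uniformly and independently. Hence the posterior mean of $\kappa^\xi$ is $n$ times the conditional mutual information between $\xi$ and the observation $(v,D_v)$ of iteration $k$.

By the chain rule, the expectations of these informations sum to at most the entropy of $\xi$. Writing $\kappa_k^\xi$ for the value at iteration $k$ and using $n/T\le2/N$,
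$$\frac1T\sum_k\mathbb E\kappa_k^{\theta_0}\le\frac{2\Lambda_0}N,\qquad\frac1T\sum_k\mathbb E\kappa_k^{\theta}\le\frac{2\Lambda}N.$$
By (6) and Jensen's inequality, at iteration $k^*$ we have
$$\mathbb E\,e(\bar\pi)\le\sqrt{\Lambda_0/N}+31\Lambda/N.$$

**Step 4: the budget.** At most $T-1\le nN/2$ episodes are run. The number of times a given region occurs in $T-1$ draws has mean and variance at most $N/2$. By Chebyshev's inequality and $\Lambda\ge n\ln2$, some region exceeds its budget with probability at most $2n/N\le3\Lambda/N$. The loss never exceeds $2h|R|$. With Lemma 1, the loss of Algorithm 1 averaged over the prior is at most
$$b=4Ch|R|\big(\sqrt{\Lambda_0/N}+32.5\,\Lambda/N\big).$$

**Step 5: the worst case.** The expected loss of a learner is Lipschitz in $(K_1,\dots,K_n)$, with a constant that does not depend on the learner. Indeed, values are multilinear in the kernels, and the law of each of the at most $nN$ episodes is linear in one kernel, with bounded coefficients.

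The admissible set is bounded and finite-dimensional. So for every $\delta>0$ it has a finite subset $\mathcal N$ on which the worst-case loss of every learner is within $\delta$ of its worst-case loss overall.

Since learners may randomize, their loss vectors form a convex subset of $\mathbb R^{\mathcal N}$. Suppose it were disjoint from the open convex set $\{x:\max_i x_i<b+\delta\}$. A separating hyperplane would have a nonnegative normal, which defines a prior on $\mathcal N$ under which every learner loses at least $b+\delta$. This contradicts Step 4. Hence some learner has worst-case loss at most $b+2\delta$. Take $\delta=Ch|R|\Lambda/N$. ∎

### Proof of Corollary 2

Let $F_v\in\mathcal F_v$ be a nearest candidate to $I_v$, chosen by a fixed rule, and define $\theta$ and $\theta_0$ from the $F_v$. Only Step 1 changes.

The right side of (1) is 1-Lipschitz in each $I_c$ for $\|\cdot\|$, because everything connected to that edge acts as a single kernel. So with the inputs $F_c$, the kernel $K_v$ yields an influence within $\deg(v)\eta$ of $F_v$. Given $\theta$, this is a convex condition on $K_v$, and it passes to $K_v^\theta$.

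By induction from the leaves, the $D_0$-marginal of $P^\theta$ is within $\eta\sum_{v\ge1}\deg(v)$ of $K_0^{\bar\pi}\prod_{c\in \mathrm{ch}(0)}F_c$. The latter depends only on $\theta_0$ and is within $\deg(0)\eta$ of $K_0^{\bar\pi}I$. The degrees sum to $2n$, so (5) holds with $2n\eta$ added. ∎

### Proof of Theorem 5

Fix an edge and condition on the earlier rounds. Since $d\sim I'_v\hat J_v$ and $d'\sim\hat I_vJ'_v$,
$$\mathbb E\gamma(F)=\|\hat I_v-F\|_{J'_v}-\sum_d\hat J_v\,s_F\,(I'_v-F).$$
As $0\le s_F\le1$, the sum is at most $\|I'_v-F\|_{\hat J_v}$. In particular, $\mathbb E\gamma(I_v)\ge g_v$.

Next, $s_F(\hat I_v-F)=(\hat I_v-F)_+$. Split $I'_v-F=(I'_v-\hat I_v)+(\hat I_v-F)$ and apply (2) with $A=I'_v$. This gives
$$\sum_Fw(F)\,\mathbb E\gamma(F)\le\Gamma(\hat I_v,J'_v)-\Gamma(\hat I_v,\hat J_v)\le0.$$

The gains lie in $[-1,2]$. For every such sequence of gains, exponential weights with the stated rate satisfies [4, Theorem 2.2]
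$$\sum_{k=1}^N\gamma_k(I_v)-\sum_{k=1}^N\sum_Fw_k(F)\gamma_k(F)\le3\sqrt{\tfrac N2\ln|\mathcal F_v|}.$$
So in a uniformly random round, $\mathbb Eg_v\le3\sqrt{\ln|\mathcal F_v|/(2N)}$. Lemmas 1 and 2 conclude the proof, since $12/\sqrt2<9$. ∎

## Appendix B. Proofs of the Lower Bounds

In all constructions the protagonist sends only constant symbols, so $C=1$. It makes one decision at step 1, before receiving anything. A payoff in $[-1,1]$ is determined during the first $h/2$ steps and is paid at each of the last $h/2$ steps. The value loss is therefore $h/2$ times the loss in expected payoff. Unspecified symbols are 0 and are ignored by their receivers.

### Proof of Theorem 3

**The first term.** This is Assouad's argument. Let $M=\sum_{c\in \mathrm{ch}(0)}m_c$, $\alpha=M^{-1/2}$ and $\delta=\frac14\min\{M^{-1/2},N^{-1/2}\}$. At step 1, each child $c$ of the root sends $m_c$ independent signs. Together these are $z_1,\dots,z_M$, with means $\delta\sigma_j$ for an unknown uniform $\sigma\in\{\pm1\}^M$. The protagonist chooses $a\in\{\pm1\}^M$ and has payoff $\sin(\alpha\sum_ja_jz_j)$.

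Write $\cos\alpha+\mathrm i\delta\sin\alpha=r\,\mathrm e^{\mathrm i\varphi}$. By independence, the expected payoff is $r^M\sin(\varphi\sum_ja_j\sigma_j)$. We have
$$r^M\ge(1-\alpha^2/2)^M\ge\tfrac12,\qquad \delta\alpha/2\le\varphi\le2\delta\alpha,\qquad M\varphi\le\tfrac12.$$
The sine has slope at least $1/2$ on $[-\frac12,\frac12]$. So each coordinate with $a_j\ne\sigma_j$ costs at least $\delta\alpha/4$.

With either local or global episodes, the learner sees at most $N$ independent samples of each $z_j$. Flipping $\sigma_j$ changes their law by a KL divergence of at most $N\delta\ln\frac{1+\delta}{1-\delta}\le3N\delta^2\le3/16$, and so by less than $1/2$ in total variation. Each coordinate is therefore wrong with probability at least $1/4$. The loss in payoff is at least
$$\frac{M\delta\alpha}{16}=\frac1{64}\min\{1,\sqrt{M/N}\}.$$

**The second term.** Call $v\ge1$ *remote* if its parent is not the root. For remote $v$ put $k_v=m_v-1$. Let $M'=\sum_{v\text{ remote}}k_v$ and $q=8\max\{N,M'\}$. Draw a bit $\beta$ and keys $s_v\in\mathbb F_2^{k_v}$, uniformly and independently. The system works as follows.

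- At step 1, for each remote $v$, region $v$ and its parent send each other independent uniform elements of $\mathbb Z_q\times\mathbb F_2^{k_v}$. Call their sum $(o_v,u_v)$. The edge is *open* if $o_v\in\{0,\dots,k_v-1\}$, which has probability $p_v=k_v/q$.
- At step 2, if the edge is open, $v$ sends $\langle s_v,u_v\rangle$. The parent *decodes* the bit it receives by adding $\langle s_v,u_v\rangle+\beta$ in $\mathbb F_2$.
- At step $n+3-j$, each region at depth $j\ge1$ reports to its parent. Its report is the first, in a fixed order, of the bits that it has decoded or received as reports. If there is none, it reports $\bot$.

The protagonist guesses $\beta$. Its payoff is 1 if it receives a report equal to its guess, and 0 otherwise.

In the true system every decoded bit equals $\beta$. The report of $v$ is thus $\beta$ with a known probability and $\bot$ otherwise, independently of the other symbols on its edge. So $I_v$ is determined by $(s_v,\beta)$, or by $\beta$ alone if $v$ is not remote. This gives $|\mathcal F_v|\le2^{m_v}$. Since $\sum_vp_v\le1/8$, a wrong guess costs
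$$1-\prod_v(1-p_v)\ge\frac12\sum_vp_v=\frac1{16}\min\{1,M'/N\}.$$

It remains to show that the guess is often wrong. Each remote edge takes part in at most $2N$ local episodes. In each, $(o_v,u_v)$ is uniform and independent of the past, whatever the AIP, because the true region's contribution is fresh and is sent simultaneously. An episode depends on $(s,\beta)$ only through the values $\langle s_v,u_v\rangle$ or $\langle s_v,u_v\rangle+\beta$ on its open edges.

As long as the vectors $u_v$ from the open episodes of each edge are linearly independent, each new value is a fair bit independent of the past and of $\beta$. The experiment can therefore be coupled with an ideal one, in which these values are always fresh fair bits, so that the two agree until the first linear dependence.

Extend the sequence of pairs $(o_v,u_v)$ of an edge to length exactly $2N$, and let $X\sim\mathrm{Bin}(2N,p_v)$ count the open ones. Their vectors are dependent with probability at most
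$$\mathbb E\,2^{X-k_v}=(1+p_v)^{2N}2^{-k_v}\le \mathrm e^{k_v/4}2^{-k_v}\le2^{-k_v/2}\le\frac1{4n}.$$
So with probability at least $3/4$, no dependence occurs on any edge. The ideal experiment is independent of $\beta$. Hence the guess is wrong with probability at least $3/8$, and the loss in payoff is at least $\frac3{128}\min\{1,M'/N\}$.

**Conclusion.** We have $\Lambda_0\le M$ and $\Lambda-\Lambda_0\le2M'$. Therefore
$$\min\Big\{1,\sqrt{\tfrac{\Lambda_0}N}+\tfrac\Lambda N\Big\}\le2\min\Big\{1,\sqrt{\tfrac MN}\Big\}+2\min\Big\{1,\tfrac{M'}N\Big\}.$$
The construction with the larger bound proves the theorem. ∎

### Proof of Theorem 4

Fix a cycle, and let $w$ be a vertex on it closest to the protagonist, possibly $w=0$. Let $a,b\ne w$ be adjacent vertices of the cycle. Draw a bit $\beta$ and a function $f:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$, uniformly and independently. The system works as follows.

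- During steps $1,\dots,m$, region $a$ sends a fresh uniform string $x$ to $b$, and $b$ sends a fresh uniform string $y$ to $a$. At step $m+1$, region $a$ sends a fresh fair bit $z$ to $b$.
- At step $m+2$, region $a$ sends $f(x,y)\oplus z$ to its other neighbor on the cycle, and $b$ sends $f(x,y)\oplus z\oplus\beta$ to its other neighbor on the cycle.
- The two bits are forwarded along the cycle to $w$. Region $w$ adds them modulo 2, and the result is forwarded along a shortest path to the protagonist.

The protagonist's payoff is 1 if this result equals its initial guess, and 0 otherwise.

The influence on $a$ is a uniform string $y$, and the influence on $b$ is a uniform pair $(x,z)$. Because of $z$, each forwarding region on the cycle receives a fair bit, and $w$ receives a uniform pair of bits with sum $\beta$. The regions after $w$ receive $\beta$, and all other regions receive zeros. None of these influences depends on $f$, which proves property 1. A global episode shows $\beta$, which proves property 2.

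A local episode of $a$ evaluates $f$ at one point, whose coordinate $x$ is fresh. A local episode of $b$ evaluates $f\oplus\beta$ at one point, whose coordinate $y$ is fresh. No other region depends on $f$ or $\beta$.

Consider the ideal experiment in which $f\oplus\beta$ is replaced by an independent uniform function. It is independent of $\beta$. It can be coupled to agree with the real experiment until an episode of $a$ and an episode of $b$ use the same point. For each of the at most $N^2$ such pairs of episodes, the fresh coordinate of the later one matches the earlier one with probability $2^{-m}$. A match thus occurs with probability at most $N^22^{-m}\le1/4$.

The guess is therefore wrong with probability at least $3/8$, and a wrong guess loses $h/2$. The expected loss, averaged over $(f,\beta)$, is at least $3h/16$, which proves property 3. ∎
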